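# Coverage probability of confidence intervals after model selection from many arbitrarily collinear regressors

Claude

*Autonomous unpublished manuscript*

## Summary

In a normal linear regression with $n$ observations and $p\le n/3$ regressors, let $k$ regressors be subject to all-subsets selection. The textbook confidence interval for a linear combination of the coefficients is then computed from the selected model. We ask how common it is for this interval to have poor coverage, with no restriction on collinearity. For AIC, BIC and Mallows' $C_P$, we give a finite sample upper bound on the minimum coverage probability that holds for every design matrix and decays exponentially in an index built from multiple correlations. For centred normal regressors with any nonsingular covariance matrix, and for any parameter of interest, it follows that the minimum coverage probability given the design tends to zero once $k^2/n\to\infty$ (for BIC, once $k^2\ln n/n\to\infty$). This threshold is sharp. We then average the coverage over a normal regressor of interest that is independent of the other regressors, which are arbitrary. For AIC, at every parameter value and up to a vanishing error, the shortfall from nominal coverage lies between two constant multiples of the search degrees of freedom divided by $n$. In particular, the averaged coverage stays nominal whenever $k=o(n)$.

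*Key words:* AIC; best subset regression; BIC; collinearity; Mallows' criterion; naive confidence interval; search degrees of freedom.

## 1. Introduction

Regression models are often pruned with an information criterion before confidence intervals are reported. An interval that makes no allowance for the pruning is called naive. Its minimum coverage probability can be far below the nominal value $1-\alpha$.

Kabaila (1995) demonstrated this for consistent selection procedures. Kabaila (2005) and Leeb, Pötscher & Ewald (2015) examined particular designs, and Kabaila & Farchione (2010) treated a single preliminary $F$ test. Omitted-variable bias also underlies the high-dimensional analyses of Belloni, Chernozhukov & Hansen (2014) and Wüthrich & Zhu (2023), which concern the lasso. For all-subsets selection and a general design matrix, the closest results to ours are the upper bounds of Kabaila & Leeb (2006) and Kabaila & Giri (2009). These depend on the largest correlation between the estimator of interest and the estimator of an optional coefficient. They signal severe failure when that correlation is near $\pm1$. Both reduce the problem to one optional regressor, so neither can register the joint effect of many.

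Kabaila & Giri asked whether poor coverage is exceptional or widespread, and proposed to settle this by identifying broad classes of designs for which it occurs. We take up their question in the model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is $n\times p$ with rank $p<n$. The parameter of interest is $\theta=a^T\beta$, with $a\neq0$. The first $q$ regressors are always retained and the other $k=p-q\ge1$ are optional. For this overview, let $p\le n/3$.

Section 3 gives a finite sample upper bound for AIC, BIC and $C_P$ that holds for every $X$ and $a$. Its constants do not depend on the dimension or on the conditioning of $X$. It accumulates the effect of many correlations, each of which may be negligible.

Section 4 shows that failure is the rule. Let the rows of $X$ be centred normal with any nonsingular covariance matrix, and let AIC be used. If $k/\sqrt n\to\infty$, the minimum coverage probability given $X$ tends to zero in probability, whatever $a$ is. This happens for all $p$ coefficients at once. When the population correlations vanish, the minimum coverage probability tends to $1-\alpha$ if and only if $k=o(\sqrt n)$. Beyond that threshold its logarithm has exact order $-k^2/n$.

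The unfavourable $\beta$ depends on the realized design. Section 5 asks what remains of the failure when $\beta$ is fixed first and the coverage is averaged over an independent normal regressor of interest. For AIC and arbitrary other regressors, the shortfall has the order of $s/n$, up to a vanishing error. Here $s$ is the search degrees of freedom of Tibshirani (2015). This gives a necessary and sufficient condition for asymptotically correct averaged coverage.

Several earlier papers bear on this last result. Freedman (1983) and Hong, Kuffner & Martin (2018) describe how selection overstates precision. Bellec & Zhang (2023) obtain degrees-of-freedom corrections for normal regressors and convex penalties. Their argument differentiates the fit, which for subset selection is discontinuous. For randomized trials, with a binary treatment and a different estimator, Van Lancker, Díaz & Vansteelandt (2024) justify ignoring selection under a sparsity condition of order $\sqrt n$.

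## 2. Notation and two preliminary results

Put $m=n-p$ and $\mathcal O=\{q+1,\dots,p\}$. A set $K\subset\mathcal O$ specifies the model in which $\beta_i=0$ for $i\in K$. Let $\hat\beta_K$ and $RSS_K$ be its least squares estimator and residual sum of squares, and write $RSS=RSS_\emptyset$. Let $S_K^2=RSS_K/(m+|K|)$ and $v(K)=\operatorname{Var}(a^T\hat\beta_K)/\sigma^2$. The textbook interval is
$$I(K)=\Big[a^T\hat\beta_K\pm z_{m+|K|}\,S_K\sqrt{v(K)}\Big],$$
where $z_l$ is the $1-\alpha/2$ quantile of the $t_l$ distribution. We write $z$ for the corresponding normal quantile, and $\phi$ and $\Phi$ for the $N(0,1)$ density and distribution function.

The selected set $\tilde K$ minimizes one of the following criteria over all $K\subset\mathcal O$. Ties are broken by a fixed ordering.

**Method 1.** $n\ln RSS_K-\lambda|K|$, where $\lambda=2$ for AIC and $\lambda=\ln n$ for BIC.

**Method 2** (Mallows' $C_P$). $m\,RSS_K/RSS-2|K|$.

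**Method 3** (adjusted $R^2$). $RSS_K/(m+|K|)$.

The minimum coverage probability for a given design is
$$\mathrm{MCP}=\inf_{\beta,\sigma}P\big(\theta\in I(\tilde K)\mid X\big).$$
By scale equivariance we take $\sigma=1$ from now on.

Let $P_K$ project onto the orthogonal complement, within the column space of $X$, of the columns not indexed by $K$. Then $RSS_K=RSS+\|P_KY\|^2$. Let $u$ be the unit vector in the direction of $X(X^TX)^{-1}a$, and put
$$\rho_K=\|P_Ku\|=\sqrt{1-v(K)/v(\emptyset)}.$$
This is the multiple correlation between the full-model estimators of $\theta$ and of $(\beta_i:i\in K)$. Since $a^T\hat\beta_K=\sqrt{v(\emptyset)}\,u^T(I_n-P_K)Y$,
$$\theta\in I(K)\iff|u^T\varepsilon-u^TP_KY|\le z_{m+|K|}\,S_K\sqrt{1-\rho_K^2}.\tag{1}$$

Let $W^2=RSS/m$. Methods 1 and 2 both minimize
$$L\big(\|P_KY\|^2/W^2\big)-d^2|K|.\tag{2}$$
For Method 1, $L(x)=m\ln(1+x/m)$ and $d^2=\lambda m/n$. For Method 2, $L(x)=x$ and $d^2=2$. Define
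$$n_*=m/d^2,$$
which equals $n/2$ for AIC, $n/\ln n$ for BIC and $m/2$ for $C_P$.

We say that selection is restricted to $J\subset\mathcal O$ if only subsets of $J$ compete. The first preliminary result is Theorem 2 of Kabaila & Giri (2009). We include its short proof.

**Lemma 1.** MCP is at most the coverage probability, at any $\beta$, of the naive interval with selection restricted to $J$.

*Proof.* Add $x$ times the sum of the columns outside $J$ to the mean, and let $x\to\infty$. For $K\subset J$, neither $P_KY$ nor the event (1) changes. For every other $K$, $\|P_KY\|\to\infty$, so $K$ is eventually not selected. ∎

**Lemma 2.** Let $|J|\le n_*$ and let $W$ be any positive number. A minimizer $K\subset J$ of (2) satisfies $\|P_KY\|^2\le2d^2|J|W^2$.

*Proof.* Comparison with $\emptyset$ gives $L(\|P_KY\|^2/W^2)\le d^2|J|\le m$. For Method 1, use $e^x-1\le2x$ on $[0,1]$. ∎

## 3. A finite sample upper bound for every design matrix

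Throughout Sections 3 and 4, Method 1 or 2 is used, $\delta\in(0,1/5)$ is fixed, and
$$d^2\ge1/(1-5\delta).\tag{3}$$
With $\delta=1/20$, this always holds for $C_P$. It holds for AIC when $p\le n/3$, and for BIC when also $n\ge8$. The positive constants $c$ and $C$ depend only on $\alpha$ and $\delta$, and may change between appearances.

For nonempty $J\subset\mathcal O$, define
$$\tau(J)=d\sqrt{|J|}\,\min\{\rho_K:K\subset J,\ |K|\ge\delta|J|\}.$$
For $J=\{i\}$ this is $d$ times the absolute correlation used by Kabaila & Giri. For large $J$ it can be large even though every $\rho_K$ is small.

**Theorem 1.** Assume (3). The following hold for all $X$ and $a$.

(a) If $|J|\le n_*$, then
$$\mathrm{MCP}\le C\exp\{-c\,\tau(J)^2\}.$$

(b) Along any sequence of problems with $|J|\to\infty$, $|J|=o(n_*)$ and $\tau(J)\ge\tau_0>0$,
$$\limsup\mathrm{MCP}\le\Phi(z-c\tau_0)-\Phi(-z-c\tau_0)<1-\alpha.$$

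(c) If $k\le n_*$ and $\rho_{\mathcal O}<1$, then
$$\mathrm{MCP}\ge c\exp\{-5d^2k\rho_{\mathcal O}^2/(1-\rho_{\mathcal O}^2)\}.$$
If $k=o(n_*)$ and $d^2k\rho_{\mathcal O}^2\to0$, then $\mathrm{MCP}\to1-\alpha$.

Appendix A contains the proof. It never identifies the selected model, which is why collinearity plays no role. It follows the optimal value of (2) along the line $\beta\propto(X^TX)^{-1}a$. That value must rise by an amount of order $d^2|J|$, and its slope is comparable to the displacement $u^TP_{\tilde K}Y$ in (1).

## 4. The square-root threshold for random regressors

Now let $X$ be random, independent of $\varepsilon$, and of rank $p$ almost surely. Then MCP is a random variable. We use the following condition.

**Condition N.** There are a fixed vector $\pi$ with $a^T\pi=1$ and a number $\varsigma>0$ such that $X\pi\sim N(0,\varsigma^2I_n)$, independently of $(Xb:a^Tb=0)$.

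There are two main cases.

**Case 1.** The rows of $X$ are independent $N(0,\Omega)$, with $\Omega$ nonsingular and $a$ arbitrary. Take $\pi=\Omega^{-1}a/(a^T\Omega^{-1}a)$, as in Bellec & Zhang (2023).

**Case 2.** The target is $\theta=\beta_1$ and columns $2,\dots,p$ are arbitrary. The first column is any fixed linear combination of these plus independent $N(0,\varsigma^2I_n)$ noise.

**Theorem 2.** Assume (3) and Condition N.

(a) Let $j=\min(k,\lfloor n_*\rfloor)$. With probability at least $1-Ce^{-cj}$,
$$\mathrm{MCP}\le C\exp(-cj^2/n_*).$$

(b) If $n_*\to\infty$ and $\liminf k^2/n_*>0$, there is an $\alpha'>\alpha$ such that $P(\mathrm{MCP}\le1-\alpha')\to1$.

(c) Suppose also that $\pi_i=0$ for all $i\in\mathcal O$. If $k\le n_*$, then with probability at least $1-Ce^{-ck}$,
$$\mathrm{MCP}\ge c\exp(-Ck^2/n_*).$$
If $k^2/n_*\to0$, then $\mathrm{MCP}\to1-\alpha$ in probability.

The proof is in Appendix B. In Case 1, the extra hypothesis of (c) says that the population versions of all the correlations $\rho_{\{i\}}$ vanish. Under that hypothesis, and with $n_*\to\infty$, we obtain two equivalences for convergence in probability:
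$$\mathrm{MCP}\to1-\alpha\iff k^2/n_*\to0,\qquad\mathrm{MCP}\to0\iff k^2/n_*\to\infty.$$
Parts (a) and (b) show that no other covariance matrix or target can postpone either threshold. A union bound in (a) gives the next result.

**Corollary 1.** Let the rows of $X$ be independent $N(0,\Omega)$, with $p\le n/3$ and $n\to\infty$. Use AIC, BIC or $C_P$, and suppose $k^2/n_*\to\infty$. Then the largest of the minimum coverage probabilities for $\beta_1,\dots,\beta_p$ tends to zero in probability, uniformly over nonsingular $\Omega$.

**Remark.** Normality of the regressor is not essential. Let $\theta=\beta_1$, $q\ge1$ and $p\le n/3$, and fix columns $2,\dots,p$ arbitrarily. Let the first column have independent entries with uniformly bounded densities and second moments. For the same three criteria, $\mathrm{MCP}\to0$ in probability when $n\to\infty$ and $k^2/n_*\to\infty$. Appendix B proves this too.

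## 5. Coverage averaged over the regressor of interest

In this section $\theta=\beta_1$ and $q\ge1$. Columns $2,\dots,p$ are fixed and arbitrary. The first column $D$ is a fixed linear combination of columns $2,\dots,q$ plus $\varsigma\nu$, where $\nu\sim N(0,I_n)$ is independent of $\varepsilon$. Thus the design falls under Theorem 2(c). Define the averaged coverage probability
$$\mathrm{ACP}(\beta)=P\big(\theta\in I(\tilde K)\big),$$
where the probability is over both $\varepsilon$ and $\nu$.

Methods 1 and 3 minimize $w_KRSS_K$, with $w_K=e^{-\lambda|K|/n}$ and $w_K=m/(m+|K|)$ respectively. Put $\omega=1/w_{\mathcal O}$. Let $R_K$ project onto the orthogonal complement of the retained columns other than $D$. Its rank is $N_K=m+1+|K|$.

For $x\in\mathbb R^n$, let $K^\circ(x)$ minimize $w_K\|R_Kx\|^2$, with the same rule for ties. Write $r(x)=R_{K^\circ(x)}x$ and $N(x)=N_{K^\circ(x)}$. With $y=Y-\theta D$, define
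$$s(\beta)=E\big[\varepsilon^T\{y-r(y)\}\big]-E\{n-N(y)\}=E\{N(y)-\varepsilon^Tr(y)\}.$$
This is the degrees of freedom of the selected fit minus its expected number of coefficients, which Tibshirani (2015) calls the search degrees of freedom. It does not involve $D$ or $\theta$.

**Theorem 3.** Fix $\eta\in(0,1)$. Use Method 1 with $\lambda\ge2$, or Method 3, and suppose that $m\ge\eta n$ and $\omega\le1/\eta$. There are positive $c$ and $C$, depending only on $\alpha$ and $\eta$, for which the following hold. The $o(1)$ terms are uniform in the design and in $\beta$ as $n\to\infty$.

(a) We have $s(\beta)/n\ge-o(1)$ and
$$1-\alpha-\mathrm{ACP}(\beta)\ge c\,s(\beta)/n-o(1).$$

(b) If $k(\omega-1)\le(1-\eta)m$, then
$$1-\alpha-\mathrm{ACP}(\beta)\le C\,s(\beta)/n+o(1).$$
Moreover, with $a_*=\{m-\sqrt{(\omega-1)km}\}/(m+k)$,
$$\mathrm{ACP}(\beta)\ge1-2\Phi(-za_*)/a_*-o(1).\tag{4}$$

(c) Without the extra condition in (b),
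$$1-\alpha-\inf_\beta\mathrm{ACP}(\beta)\le C\sup_\beta s(\beta)/n+o(1).$$

Consequently, $\inf_\beta\mathrm{ACP}(\beta)\to1-\alpha$ if and only if $\sup_\beta s(\beta)=o(n)$.

Appendix C gives the proof. AIC with $p\le n/3$ satisfies all the conditions, including that of (b), with $\eta=1/2$. BIC is covered when $m\ge\eta n$ and $k\ln n=O(n)$, after decreasing $\eta$ if necessary.

**Corollary 2.** (a) Under the basic conditions of Theorem 3, $k=o(n)$ implies $\mathrm{ACP}(\beta)\to1-\alpha$, uniformly in $\beta$ and the design.

(b) Use AIC with $p\le n/2$. For $i\in\mathcal O$, let $x_i$ be column $i$ multiplied by $R_{\mathcal O}$ and scaled to unit length. If the Gram matrix of these vectors has bounded largest eigenvalue, then $\inf_\beta\mathrm{ACP}(\beta)\to1-\alpha$ if and only if $k=o(n)$.

See Appendix D for the proof.

## 6. Numerical illustration

The bound (4) needs only a normal table. Consider AIC in the setting of Section 5, with $1-\alpha=0.95$ and $q=o(n)$. The entries below hold for every choice of the other regressors, and the lower bounds have been rounded down.

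| Limit of $k/n$ | 0.01 | 0.02 | 0.05 | 0.10 |
|---|---|---|---|---|
| Limit of $a_*$ | 0.976 | 0.952 | 0.879 | 0.759 |
| Lower bound on $\liminf\inf_\beta\mathrm{ACP}(\beta)$ | 0.94 | 0.93 | 0.90 | 0.81 |
| Limit in probability of MCP | 0 | 0 | 0 | 0 |

## 7. Conclusion

For AIC with $p\le n/3$ and centred normal regressors, poor minimum coverage is universal once $k$ is much larger than $\sqrt n$. No covariance matrix and no choice of target avoids it. For an independent normal regressor of interest and $\sqrt n\ll k\ll n$, nearly every realized design has a parameter value at which the naive interval almost never covers. Yet every parameter value has asymptotically nominal coverage on average over that regressor. The averaged guarantee is lost exactly when the search degrees of freedom cease to be $o(n)$.

Theorems 1 and 2 do not cover adjusted $R^2$, Theorem 3 does not cover $C_P$, and none of them covers selection by $t$-tests. For an individual fixed design, the upper and lower bounds of Theorem 1 need not match. Their constants are not optimized, so the bound of Kabaila & Giri remains the useful numerical tool for small $k$.

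## Appendix A: Proof of Theorem 1

By Lemma 1, in proving (a) and (b) we may restrict selection to $J$. Put $j=|J|$, $\Lambda=d^2j$, $\tau=\tau(J)$ and $\rho=\tau/\sqrt\Lambda\le1$. We may assume $\rho>0$. Note that $\Lambda\le m$ and, by (3), $j\le(1-5\delta)\Lambda$.

Take the mean to be $tu$, and write $Y_t=tu+\varepsilon$. The variable $W$ does not depend on $t$. Let $\bar W$ be the point of $[\sqrt{1-\delta},\sqrt2]$ nearest to $W$. Define
$$\Gamma(t)=\min_{K\subset J}\big\{L(\|P_KY_t\|^2/\bar W^2)-d^2|K|\big\},\qquad\gamma(t)=E\,\Gamma(t).$$
Then $-\Lambda\le\Gamma(t)\le0$. By Lemma 2, every minimizer satisfies
$$\|P_KY_t\|\le\sqrt{2\Lambda}\,\bar W\le2\sqrt\Lambda.\tag{A.1}$$
We pass from concentration of $\Gamma$ to control of its slope. This device is familiar from statistical mechanics; see Panchenko (2013, Chapter 3).

**Part 1 (concentration).** Regard the expression being minimized as a function of $(\varepsilon,\bar W)$. Since $0<L'\le1$, (A.1) shows that at a minimizer its gradient in $\varepsilon$ has norm at most $2\sqrt{2\Lambda}/\bar W$. Its derivative in $\bar W$ is at most $4\Lambda/\bar W$ in absolute value. Also, $\bar W$ is an $m^{-1/2}$-Lipschitz function of $\varepsilon$, and $\Lambda\le m$.

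Hence $\Gamma(t)$ is an $8\sqrt\Lambda$-Lipschitz function of $\varepsilon$. The Gaussian concentration inequality (Boucheron, Lugosi & Massart, 2013, Theorem 5.6) gives, for either sign and all $x>0$,
$$P\big(\pm\{\Gamma(t)-\gamma(t)\}>x\big)\le\exp\{-x^2/(128\Lambda)\}.\tag{A.2}$$

**Part 2 (the optimal value rises).** For $0\le t\le\sqrt{\delta\Lambda}$, the choice $K=J$ and the inequality $L(x)\le x$ give
$$\gamma(t)\le\frac{t^2+j}{1-\delta}-\Lambda\le-3\delta\Lambda.$$

Put $B=3+\delta^{-1/2}$ and $t_1=B\sqrt\Lambda/\rho$. By Markov's inequality, $\|P_J\varepsilon\|\le\sqrt{\Lambda/\delta}$ with probability at least $1-\delta$. On that event, every $K\subset J$ with $|K|\ge\delta j$ has $\|P_KY_{t_1}\|\ge3\sqrt\Lambda$. By (A.1) no such $K$ is a minimizer, so $\Gamma(t_1)\ge-\delta\Lambda$. Therefore $\gamma(t_1)\ge-2\delta\Lambda$.

**Part 3 (choice of the parameter).** Let $i_*$ be the least positive integer with $2^{-i_*}t_1\le\sqrt{\delta\Lambda}$. Then $i_*\le C\{1+\ln(1/\rho)\}$. By Part 2, $\gamma$ rises by at least $\delta\Lambda$ between $2^{-i_*}t_1$ and $t_1$. Since $\sum_i1/(2i^2)<1$, some $i\le i_*$ satisfies
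$$\gamma(2^{1-i}t_1)-\gamma(2^{-i}t_1)\ge\kappa\Lambda,\qquad\kappa=\delta/(2i^2).$$

Let $M=\lceil80/\kappa\rceil$ and $h=2^{1/M}-1$, so that $(\ln2)/M\le h\le1/M$. Divide this dyadic interval into $M$ steps of ratio $1+h$. One of them starts at a nonrandom $t\le2^{1-i}t_1$ with
$$\gamma(t+ht)-\gamma(t)\ge\kappa h\Lambda.$$
Fix this $t$. By (A.2) and chi-squared tail bounds, outside an event of probability at most $C\exp(-c\Lambda/i_*^8)$ we have
$$\Gamma(t+ht)-\Gamma(t)\ge\kappa h\Lambda/2,\qquad W=\bar W,\qquad\|P_J\varepsilon\|\le2\sqrt\Lambda.\tag{A.3}$$

Assume (A.3). Let $K$ be the set selected from $Y_t$, and put $\Delta=u^TP_KY_t$. By (A.1),
$$t\rho_K\le\|P_KY_t\|+\|P_J\varepsilon\|\le4\sqrt\Lambda.$$
Use $K$ as a competitor at $t+ht$. Concavity of $L$ gives
$$\kappa h\Lambda/2\le L'\big(\|P_KY_t\|^2/W^2\big)\,W^{-2}\,\big(2ht\Delta+h^2t^2\rho_K^2\big).$$
The factor in front of the last bracket lies in $(0,5/4]$. Hence $2t\Delta+16h\Lambda\ge2\kappa\Lambda/5$. Since $16h\le\kappa/5$,
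$$\Delta\ge\frac{\kappa\Lambda}{10t}\ge\frac{\delta\,2^i}{40Bi^2}\,\tau\ge c_0\tau,\tag{A.4}$$
where $c_0>0$ depends only on $\delta$.

**Part 4 (proof of (a)).** On (A.3) we have $S_K^2\le W^2(1+2\Lambda/m)\le6$. By (1) and (A.4), coverage then requires $u^T\varepsilon\ge c_0\tau-\sqrt6\,z_1$. This has probability at most $C\exp(-c\tau^2)$. The bound on $i_*$ gives $\Lambda/i_*^8\ge c\Lambda\rho^2=c\tau^2$. So the probability that (A.3) fails has a bound of the same form.

**Part 5 (proof of (b)).** Now $\Lambda\to\infty$, $\Lambda=o(m)$ and $i_*=O(\ln\Lambda)$. With probability tending to one, $\Delta\ge c_0\tau_0$ and the right side of (1) is at most $z+o(1)$. Both are events determined by $Y$.

Following the diffuse-prior idea of Blyth (1951), replace $t$ by $t+xZ$, where $x$ is fixed and $Z\sim N(0,1)$ is independent of $\varepsilon$. The likelihood ratio of the new law of $Y$ to the old one is a fixed integrable function of the $N(0,1)$ variable $u^TY-t$. The two events therefore still have probability tending to one.

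Under the new law, given $Y$,
$$u^T\varepsilon\sim N\Big(\frac{u^TY-t}{1+x^2},\ \frac{x^2}{1+x^2}\Big).$$
The expected total variation distance of this law from $N(0,1)$ depends only on $x$, and tends to zero as $x\to\infty$. By (1), the upper limit of the prior-averaged coverage is at most $\Phi(z-c_0\tau_0)-\Phi(-z-c_0\tau_0)$ plus that distance. Let $x\to\infty$.

**Part 6 (proof of (c)).** Now take $J=\mathcal O$, $\Lambda=d^2k$ and any $\beta$. The variable $u^T(I_n-P_{\mathcal O})\varepsilon$ is $N(0,1-\rho_{\mathcal O}^2)$. It is independent of $(P_{\mathcal O}\varepsilon,W)$, which determines $\tilde K$ and $S_{\tilde K}$.

With probability bounded away from zero, $1/2\le W^2\le2$ and $|u^TP_{\mathcal O}\varepsilon|\le\rho_{\mathcal O}$. On this event, Lemma 2 gives
$$|u^TP_{\mathcal O}\varepsilon-u^TP_{\tilde K}Y|\le3\rho_{\mathcal O}\sqrt\Lambda.$$
Since $k\le m$, the right side of (1) is then at least $(z/2)\sqrt{1-\rho_{\mathcal O}^2}$. The first claim follows from
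$$P(|Z-x|\le z/2)\ge e^{-x^2/2}P(|Z|\le z/2).$$

Under the hypotheses of the second claim, $m\to\infty$ and $\rho_{\mathcal O}\to0$. Lemma 2 shows that $u^TP_{\tilde K}Y\to0$ and $S_{\tilde K}\to1$ in probability, uniformly in $\beta$. Apply (1). ∎

## Appendix B: Proof of Theorem 2 and the Remark

**Part 1 (the multiple correlations).** Condition on $(Xb:a^Tb=0)$. Let $\Pi$ project onto the $(p-1)$-dimensional space formed by these vectors.

If no $\pi'$ satisfies $a^T\pi'=1$ and $\pi_i'=0$ for all $i\in K$, then $v(K)=0$ and $\rho_K=1$. Otherwise, fix such a $\pi'$. Let $\Pi_K$ project onto $\{Xb:a^Tb=0,\ b_i=0\text{ for }i\in K\}$, so that $\Pi-\Pi_K$ is a projection of rank $|K|$. Standard least squares theory gives $1/v(K)=\|(I_n-\Pi_K)X\pi'\|^2$. The vector $X(\pi'-\pi)$ is conditionally fixed and lies in the range of $\Pi$. Hence
$$\frac{\rho_K^2}{1-\rho_K^2}=\frac{\|(\Pi-\Pi_K)X\pi'\|^2/\varsigma^2}{\|(I_n-\Pi)X\pi\|^2/\varsigma^2}.\tag{B.1}$$
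The denominator is $\chi^2_{m+1}$ and does not depend on $K$. The numerator is noncentral $\chi^2_{|K|}$, so it is stochastically at least $\chi^2_{|K|}$.

Fix $J$ with $|J|=j\le n_*$. For $0<x<1/e$, the Chernoff bound gives $P(\chi^2_l\le xl)\le(ex)^{l/2}$. Choose $x$, depending only on $\delta$, with $(ex)^{\delta/2}\le1/(2e)$. There are at most $2^j$ subsets of $J$. So, with probability at least $1-e^{-j}$, every numerator with $K\subset J$ and $|K|\ge\delta j$ exceeds $x\delta j$.

The denominator is at most $4m$ with probability at least $1-Ce^{-cm}$. Since $j\le m$,
$$P\{\tau(J)^2\ge cj^2/n_*\}\ge1-Ce^{-cj}.\tag{B.2}$$

**Part 2 (the three claims).** Claim (a) follows from (B.2) and Theorem 1(a).

For (b), take $j=\min(k,\lfloor\sqrt{n_*}\rfloor)$. Then $j\to\infty$, $j=o(n_*)$, and $j^2/n_*$ is bounded away from zero. Apply (B.2) and Theorem 1(b).

For (c), take $K=\mathcal O$ and $\pi'=\pi$ in (B.1). The numerator is then central $\chi^2_k$. Thus $d^2k\rho_{\mathcal O}^2/(1-\rho_{\mathcal O}^2)=O_P(k^2/n_*)$, and this quantity is at most $4k^2/n_*$ with probability at least $1-Ce^{-ck}$. Apply Theorem 1(c).

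**Part 3 (the Remark).** Let $D$ be the first column. Here $\Pi$ and $\Pi_K$ are nonrandom, and $\rho_K^2\ge\|(\Pi-\Pi_K)D\|^2/\|D\|^2$.

Rudelson & Vershynin (2015, Theorem 1.1) prove the following. If a random vector has independent coordinates with densities bounded by $B$, its orthogonal projection onto any $l$-dimensional subspace has density bounded by $(C_0B)^l$, where $C_0$ is an absolute constant. Multiplying by the volume of a ball gives
$$P\{\|(\Pi-\Pi_K)D\|^2\le x|K|\}\le(C_1B\sqrt x)^{|K|}$$
for an absolute constant $C_1$. The union bound of Part 1 therefore applies with $j=\min(k,\lfloor n_*\rfloor)$. Since $\|D\|^2=O_P(m)$, we get $\tau(J)\to\infty$ in probability. Apply Theorem 1(a). ∎

## Appendix C: Proof of Theorem 3

By equivariance, take $\theta=0$ and $D=\nu$. Then $Y=y=\mu+\varepsilon$ with $R_\emptyset\mu=0$. Put $Q_K(x)=w_K\|R_Kx\|^2$ and $F=\min_KQ_K$. For both methods,
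$$\eta\le w_K\le1,\qquad|w_K-w_{K'}|\ge\eta\,|N_K-N_{K'}|/n.\tag{C.1}$$
Comparison with the full model gives
$$\|R_\emptyset x\|^2\le\|r(x)\|^2\le\omega\|R_\emptyset x\|^2.\tag{C.2}$$

In model $K$, the estimate of $\theta$ and its $t$-statistic are
$$b_K=\frac{\nu^TR_Ky}{\|R_K\nu\|^2},\qquad T_K=b_K\|R_K\nu\|\sqrt{\frac{N_K-1}{RSS_K}}.$$
They satisfy
$$Q_K(y)=w_KRSS_K\{1+T_K^2/(N_K-1)\}.\tag{C.3}$$

Define
$$A=\frac{\varepsilon^Tr(y)}{N(y)},\qquad S=\frac{N(y)}{\sqrt n\,\|r(y)\|},$$
so that $s(\beta)=E\{N(y)(1-A)\}$. By (C.2), $|A|\le C\|\varepsilon\|^2/n$, so $A$ is uniformly integrable.

To obtain uniform error terms, it suffices to prove the limiting inequalities along a subsequence of an arbitrary sequence of problems. We may therefore assume that $(A,S)$ converges in law to $(A_\infty,S_\infty)$. By (C.2), $|A_\infty|\le C$ and $c\le S_\infty\le C$.

For real $b$, put $\ell=\sqrt{1+b^2}$, $\xi=(\varepsilon-b\nu)/\ell$ and $\zeta=(\nu+b\varepsilon)/\ell$. Then $\xi$ and $\zeta$ are independent standard normal vectors, and
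$$x_b:=y-b\nu=\mu+\ell\xi,\qquad\nu=(\zeta-b\xi)/\ell.\tag{C.4}$$
Write $r_b=r(x_b)$, $N_b=N(x_b)$, $e_b=r_b/\|r_b\|$, and
$$A_b=\frac{\xi^Tr_b}{\ell N_b},\qquad S_b=\frac{\ell N_b}{\sqrt n\,\|r_b\|}.$$
Then $\xi^Te_b=\sqrt n\,S_bA_b$. Because $K^\circ$ is scale invariant, $(A_b,S_b)$ is distributed as $(A,S)$ at mean $\mu/\ell$.

If $b=t/\sqrt n$ with $t$ fixed, the Kullback–Leibler divergence between the laws of $x_b$ and $y$ is $O(nb^4)\to0$. In that case $(A_b,S_b)$ also converges in law to $(A_\infty,S_\infty)$.

Parts 1–3 prove (a), and Parts 4–6 prove (b) and (c). Subscripts $0$ and $1$ refer to $K_0=K^\circ(y)$ and to a set $K_1$ defined in Part 2.

**Part 1 (nearly optimal models have nearly equal sizes).** The variable $U=\|R_\emptyset\varepsilon\|^2\sim\chi^2_{m+1}$ is independent of the concave function
$$f(x)=\min_Kw_K\{x+\|(R_K-R_\emptyset)y\|^2\},\qquad x\in\mathbb R.$$
We have $f(U)=F(y)$, and the right derivative $f'$ takes values in $[\eta,1]$.

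Let $h=n^{1/4}$. If $Q_K(y)\le F(y)+n^{1/8}$, then $f(U\pm h)\le f(U)+n^{1/8}\pm hw_K$. Hence
$$f'(U+h)-n^{-1/8}\le w_K\le f'(U-h)+n^{-1/8}.$$
The mean of the nonnegative variable $f'(U-h)-f'(U+h)$ is at most the total variation distance between the laws of $U-h$ and $U+h$. This tends to zero. By (C.1), uniformly over all such $K$,
$$w_K=w_0+o_P(1),\qquad N_K=N_0+o_P(n).\tag{C.5}$$

**Part 2 (a competing model).** Write $\nu=(\nu'+\nu'')/\sqrt2$, with $\nu'$ and $\nu''$ independent standard normal vectors. Fix $t>0$, depending only on $\alpha$ and $\eta$, so small that
$$2tS_\infty\le z/2,\qquad|\Xi|\le1,\quad\text{where }\Xi=tS_\infty(1-A_\infty).$$
Put $b=t/\sqrt n$ and $K_1=K^\circ(y-b\nu')$. For $i=0,1$, let $e_i=R_iy/\|R_iy\|$ and $g_i'=e_i^T\nu'$. Then $g_0'\sim N(0,1)$ and $\|R_0\nu'\|^2=N_0+o_P(n)$.

Apply (C.4) with $\nu'$ in place of $\nu$. The set $K_1$ depends only on $\xi$, so $\|R_1\nu'\|^2=N_1+o_P(n)$. Also
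$$e_b^T\nu'=Z-tS_bA_b+o_P(1),$$
where $Z=e_b^T\zeta$ is $N(0,1)$ and independent of $\xi$. From $R_1y=r_b+bR_1\nu'$ we obtain $\|R_1y\|^2=\|r_b\|^2+O_P(1)$ and
$$g_1'=Z+tS_b(1-A_b)+o_P(1).\tag{C.6}$$

Expanding $Q_1(y-b\nu')\le Q_0(y-b\nu')$ gives
$$0\le Q_1(y)-F(y)\le2b\big(w_1\|R_1y\|g_1'-w_0\|R_0y\|g_0'\big)+b^2\big(w_0\|R_0\nu'\|^2-w_1\|R_1\nu'\|^2\big).$$
The right side is $O_P(1)$, so (C.5) applies to $K_1$. Consequently $\|R_1y\|/\|R_0y\|\to1$ in probability, and the last term is $o_P(1)$. With $G=N_0\{Q_1(y)/F(y)-1\}$ and $\Delta'=g_1'-g_0'$, this yields
$$0\le G\le2tS\Delta'+o_P(1).$$

Pass to a subsequence along which $(g_0',g_1',G,S,e_0^Te_1)$ converges in law, and keep the same symbols for the limits. In the limit, $0\le G\le z\Delta'/2$. By (C.6), $g_1'$ is distributed as $Z+\Xi$ with independent summands. Since $g_1'\ge g_0'$,
$$P(g_0'\le x<g_1')=\Phi(x)-E\,\Phi(x-\Xi)\quad\text{for all }x.\tag{C.7}$$
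If $P(\Xi<0)>0$, the right side would be negative for sufficiently negative $x$. Hence $A_\infty\le1$. By uniform integrability,
$$\eta E(1-A_\infty)\le\liminf s(\beta)/n\le\limsup s(\beta)/n\le E(1-A_\infty).\tag{C.8}$$

The probability (C.7) is at least $\phi(1)E\Xi$ for $x\in[0,1]$, and at most $\phi(2)E\Xi$ for $x=-2$. Thus
$$P(-2<g_0'\le x<g_1')\ge\{\phi(1)-\phi(2)\}E\Xi\quad\text{for }x\in[0,1].$$
Integrating over $x\in[0,1]$ gives
$$E\big[\min(\Delta',1)\,1\{|g_0'|\le2\}\big]\ge c\,E(1-A_\infty).\tag{C.9}$$

**Part 3 (the loss of coverage).** Return to finite $n$ and put $g_i=e_i^T\nu$. These variables are $O_P(1)$, and $\|R_i\nu\|^2=N_0+o_P(n)$.

On the coverage event, $T_{\tilde K}^2\le z_m^2$. Since $w_{\tilde K}RSS_{\tilde K}\le F(y)$, (C.3) gives $Q_{\tilde K}(y)\le F(y)+O_P(1)$. So (C.5) applies to $\tilde K$ on that event. By (C.3) again and the optimality of $\tilde K$, for $i=0,1$,
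$$F(y)\le Q_{\tilde K}(y)\le Q_i(y)\Big(1-\frac{g_i^2}{\|R_i\nu\|^2}\Big)\Big(1+\frac{z^2+o_P(1)}{N_0}\Big).$$
Coverage therefore implies $g_0^2\le z^2+o_P(1)$ and $g_1^2\le z^2+G+o_P(1)$. As $g_0\sim N(0,1)$, the portmanteau theorem gives, in terms of the limit variables,
$$\liminf\{1-\alpha-\mathrm{ACP}(\beta)\}\ge P(|g_0|\le z,\ g_1^2>z^2+G).\tag{C.10}$$

Let $\varrho$ be the limit of $e_0^Te_1$. In the limit,
$$g_i=(g_i'+g_i'')/\sqrt2,\qquad g_1''=\varrho g_0''+\sqrt{1-\varrho^2}\,H,$$
where $g_0''$ and $H$ are independent $N(0,1)$ variables, independent of $(g_0',g_1',G,\varrho)$. Both $e_0$ and $e_1$ have a component of at least $\sqrt\eta-o_P(1)$ in the direction of $R_\emptyset y$. Hence $1+\varrho\ge2\eta$, and so $g_1''\ge g_0''$ whenever $H\ge|g_0''|/\sqrt\eta$.

Consider the event
$$z-\min(z,1/4)\min(\Delta',1)<g_0<z,\qquad H\ge|g_0''|/\sqrt\eta.$$
On it, $|g_0|\le z$ and $g_1\ge g_0+\Delta'/\sqrt2>z+\Delta'/4$. Thus $g_1^2>z^2+z\Delta'/2\ge z^2+G$. Given $(g_0',g_1',G,\varrho)$ with $|g_0'|\le2$, this event has probability at least $c\min(\Delta',1)$. Now (C.8)–(C.10) prove (a).

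**Part 4 (a counting inequality).** Since $RSS_K=\min_b\|R_K(y-b\nu)\|^2$, the pair $(\tilde K,b_{\tilde K})$ minimizes $Q_K(y-b\nu)$ jointly. Hence
$$\tilde K=K\quad\text{implies}\quad K^\circ(y-b_K\nu)=K.$$
We count the sets with the latter property by an argument of Kac–Rice type (see Azaïs & Wschebor, 2009), which we give in full.

Fix $K$. Let $\psi(b,x,\nu)$ be continuous, with compact support inside the open set $\{R_Kx\ne0,\ R_K\nu\ne0\}$. Because $\nu^TR_K(y-b\nu)=(b_K-b)\|R_K\nu\|^2$, the integral
$$\int\psi(b,y-b\nu,\nu)\,\frac{\|R_K\nu\|^2}{2h}\,1\{|\nu^TR_K(y-b\nu)|\le h\}\,db$$
is an average over an interval that shrinks to $b_K$ as $h\to0$.

Take expectations and substitute (C.4) for each $b$. Put $e=R_Kx_b/\|R_Kx_b\|$. Given $\xi$ and $(I_n-ee^T)\zeta$, the variable $e^T\zeta$ is $N(0,1)$. The indicator confines it to an interval with centre $b\,\xi^Te$ and length $2h\ell/\|R_Kx_b\|$. With $\nu_b=(I_n-ee^T)(\zeta-b\xi)/\ell$, bounded convergence gives
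$$E\,\psi(b_K,y-b_K\nu,\nu)=\int E\Big[\frac{\ell\|R_K\nu_b\|^2}{\|R_Kx_b\|}\,\phi(b\,\xi^Te)\,\psi(b,x_b,\nu_b)\Big]db.$$
Both sides define measures carried by the open set above. The identity therefore extends to all nonnegative Borel $\psi$.

Include the factor $1\{K^\circ(x)=K\}$ in $\psi$ and sum over $K$. Let $V_b=\|(R_{K^\circ(x_b)}-e_be_b^T)(\zeta-b\xi)\|$. For every $B>0$ we obtain
$$P(|T_{\tilde K}|\ge z,\ |b_{\tilde K}|\le B)\le\int_{-B}^BE\big[M_b\,1\{|T_b^*|\ge z\}\big]\,db,\tag{C.11}$$
where
$$M_b=\frac{V_b^2}{\ell\|r_b\|}\,\phi(\sqrt n\,bS_bA_b),\qquad T_b^*=\frac{bV_b\sqrt{N_b-1}}{\ell\|r_b\|}.$$

**Part 5 (the limit of the count).** Assume for now that
$$\sup_\mu P(A<\eta^2/4)=O(1/n).\tag{C.12}$$
We have $\|R_\emptyset(y-b_{\tilde K}\nu)\|^2\le RSS_{\tilde K}\le\omega\|R_\emptyset\varepsilon\|^2$. Hence $|b_{\tilde K}|\le B:=2+\eta^{-1/2}$ with probability tending to one.

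The inequalities $\|\xi\|^2\le2n$, $\|\zeta\|^2\le2n$ and $\|R_\emptyset\xi\|^2\ge m/2$ fail with exponentially small probability. Since $M_b\le\|\zeta-b\xi\|^2/\|R_\emptyset\xi\|$, the Cauchy–Schwarz inequality shows that their failure contributes $o(1)$ to (C.11). When they hold, $M_b\le C\sqrt n$. By (C.12), applied at mean $\mu/\ell$, the event $A_b<\eta^2/4$ then contributes $O(n^{-1/2})$.

On the remaining event, substitute $b=t/\sqrt n$. There $M_b/\sqrt n\le Ce^{-ct^2}$. For fixed $t$, we have $V_b^2/N_b\to1$ in probability. Thus $(M_b/\sqrt n,\,T_b^*)$ converges in law to $(S_\infty\phi(tS_\infty A_\infty),\,tS_\infty)$.

Noncoverage implies $|T_{\tilde K}|\ge z$. The portmanteau theorem and the reverse Fatou lemma now give
$$\limsup\{1-\mathrm{ACP}(\beta)\}\le E\int_{|tS_\infty|\ge z}S_\infty\phi(tS_\infty A_\infty)\,dt=E\,\frac{2\Phi(-zA_\infty)}{A_\infty}.\tag{C.13}$$
The function $x\mapsto2\Phi(-zx)/x$ is decreasing and Lipschitz on $[\eta^2/4,1]$, and equals $\alpha$ at $x=1$. By (C.8) and (C.13), condition (C.12) therefore implies
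$$1-\alpha-\mathrm{ACP}(\beta)\le Cs(\beta)/n+o(1).$$

**Part 6 (verification of (C.12)).** The vector $r(y)-R_\emptyset\varepsilon$ lies in the range of $R_{\mathcal O}-R_\emptyset$, which has dimension $k$. By (C.2),
$$\varepsilon^Tr(y)\ge\|R_\emptyset\varepsilon\|^2-\sqrt{\omega-1}\,\|R_\emptyset\varepsilon\|\,\|(R_{\mathcal O}-R_\emptyset)\varepsilon\|.\tag{C.14}$$
Under the condition in (b), $a_*\ge\eta^2/2$. By (C.14) and chi-squared tail bounds, $P(A<a_*-x)$ is exponentially small for each fixed $x>0$, uniformly in $\mu$. This gives (C.12), and with (C.13) it also gives (4). So (b) is proved.

For (c), we may assume $\sup_\beta s(\beta)\le\eta^2n/2$, since otherwise the claim holds with $C=2/\eta^2$. Let $f(t)=F(\mu+t\varepsilon)$. For almost every $t>0$,
$$f'(t)=2t\,wNA,$$
where $w$, $N$ and $A$ belong to the model selected by $K^\circ$ at mean $\mu/t$. Part 2 applies to every sequence of problems, so $E(A-1)^+\to0$ uniformly. Hence
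$$E(wNA)\ge\eta^2n-E\{N(1-A)^+\}\ge\eta^2n/2-o(n).$$
With $h=\eta^2/8$, it follows that $E\{f(1+h)-f(1)\}\ge h\eta^2n-o(n)$.

The Gaussian Poincaré inequality bounds a variance by the expected squared norm of the gradient. With (C.2), it gives $\operatorname{Var}f(t)=O(n)$ for $1\le t\le2$. By Chebyshev's inequality, with probability $1-O(1/n)$,
$$\tfrac34h\eta^2n\le f(1+h)-f(1)\le2hw_0N_0A+h^2\|\varepsilon\|^2\le2hw_0N_0A+2h^2n.$$
The middle inequality uses $K_0$ as a competitor. This implies $A\ge\eta^2/4$, so (C.12) holds and (c) is proved. The final equivalence in the theorem follows from (a) and (c). ∎

## Appendix D: Proof of Corollary 2

Taking expectations in (C.14) gives
$$s(\beta)\le k+\sqrt{(\omega-1)k(m+1)}.$$
This is $o(n)$ when $k=o(n)$. Theorem 3(a) and (c) then give claim (a), and hence the sufficiency in (b).

For the necessity, take $\eta=1/e$ and $\beta=0$. Then $\varepsilon^Tr(y)=F(\varepsilon)/w_0$. The function $x\mapsto xe^{-2x/n}$ decreases for $x\ge n/2$, so $w_KN_K\ge w_{\mathcal O}N_{\mathcal O}$ for all $K$. Therefore
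$$s(0)\ge E\big[\{w_{\mathcal O}N_{\mathcal O}-F(\varepsilon)\}/w_0\big].$$

Let $\kappa$ bound the largest eigenvalue of the Gram matrix. Put $J=\{i\in\mathcal O:(x_i^T\varepsilon)^2>3e\kappa\}$ and $K=\mathcal O\setminus J$. Then
$$\|R_K\varepsilon\|^2\le\|R_{\mathcal O}\varepsilon\|^2-3e|J|,\qquad1/e\le w_K\le w_{\mathcal O}+2|J|/n.$$
Using $K$ as a competitor,
$$F(\varepsilon)\le w_{\mathcal O}N_{\mathcal O}-|J|+\big|\,\|R_{\mathcal O}\varepsilon\|^2-N_{\mathcal O}\big|.$$
Hence $s(0)\ge2\Phi(-\sqrt{3e\kappa})\,k-e\sqrt{2n}$. By Theorem 3(a), asymptotically nominal coverage forces $k=o(n)$. ∎
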